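# Which Motions Hide the Delay? Local Identifiability in Position-Aided Inertial Navigation with Unknown Biases and Analytic Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An aiding sensor often reports with an unknown delay, which has to be estimated along with the navigation state and the inertial sensor biases. Constant inertial inputs are known to make this impossible, and a converse is known for full-state measurements with fixed biases. We give necessary and sufficient conditions for the case in which only position is measured and both biases are unknown. The model is noise-free, with constant delay and biases, known gravity and no lever arm, and the inputs are real-analytic on the observed part of the trajectory. We prove that the delay fails to be locally identifiable on exactly three explicit families of trajectories. The full 16-parameter problem fails on exactly these and two more. For pose or full-state measurements, we obtain an exact criterion assuming only continuous inputs. An example shows that the position-only classification cannot be read from the rank of the measurement Jacobian.

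## I. Introduction

A common navigation system pairs an inertial measurement unit (IMU) with a satellite receiver. The receiver supplies position but not orientation, and its data arrive late. The estimator must then recover sixteen numbers: nine for the initial state, six for the gyroscope and accelerometer biases, and the delay. Whether it can do so depends on how the vehicle moves.

Kelly, Kyaw and Giamou [1] proved that constant angular velocity and specific force make the delay unidentifiable. They also proved a converse under three assumptions: the full state is measured, the biases are fixed, and the indistinguishable parameters form a continuous family. Necessity for partial measurements was not established.

We remove all three assumptions. Our main result lists every trajectory with analytic inputs on which position measurements fail to determine the delay locally. There are three families, each containing the constant-input trajectories of [1], and two of them contain arbitrary functions of time. A second result adds the two families on which the other parameters are ambiguous even at the true delay. Throughout, we use the noise-free model of [1], with constant biases, known gravity and no lever arm.

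Checking that these motions are uninformative is easy. The work lies in showing that there are no others, because bias changes and the unmeasured orientation can act together. We show that a delay ambiguity forces the rotation invariants of the specific force to be exponential polynomials. We then study the possible complex singularities of the inputs.

Section II discusses earlier work. Sections III and IV give definitions and analytic tools, and Section V derives the equations that an ambiguity must satisfy. Section VI contains the classification, and Section VII concludes.

## II. Background and Related Work

The use of continuous symmetries in observability analysis was developed by Martinelli [2] and applied to delayed aiding in [1]. Kelly [3], [4] studies the number of delayed measurements required and the consequences for filtering. The uninformative motions exhibited there again have constant inputs. Delama et al. [5] design a filter for delayed position measurements.

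The closest earlier work with unknown biases is that of Li and Mourikis [6], who characterize degenerate motions for the camera–IMU time offset. The idea that biases and an unknown sensor rotation can absorb a time shift should be credited to them. It underlies our type II motions and our short result on pose measurements. Yang et al. [7] exhibit degenerate motions by linearization. Goudar and Schoellig [8] give excitation conditions for range aiding.

For position aiding without delay, Hong et al. [9] analyze the linearized system, and Tang et al. [10] give sufficient conditions for global observability. The ambiguity that we call type IV is classical in that literature. Our contribution is the completeness of the lists for the exact nonlinear position-only model, which to our knowledge is new.

Lemmas 2 and 3 below are in the spirit of Rosenlicht's theorem on units [11] and Ritt's work on algebraic combinations of exponentials [12], respectively. We prove the forms that we need.

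## III. Identifiability and Symmetry

Let a parameter tuple $\mathcal X$, which includes a delay, produce an output $Y(t;\mathcal X)$ on a compact interval $\mathcal T$ of positive length. Two tuples are *indistinguishable* if their outputs agree on $\mathcal T$ for the same measured inputs.

**Definition 1 (Local identifiability).** The tuple $\mathcal X^\star$ is *locally identifiable* if some neighbourhood contains no other tuple indistinguishable from it. Its *delay is locally identifiable* if, in some neighbourhood, all tuples indistinguishable from it have the same delay.

For analytic outputs, the existence of a continuous family need not be assumed.

**Lemma 1 (Ambiguity implies an analytic family).** *Let $Y$ be analytic near $\mathcal T\times\{\mathcal X^\star\}$. If $\mathcal X^\star$ is not locally identifiable, a nonconstant analytic arc of indistinguishable tuples starts at $\mathcal X^\star$. If the delay is not locally identifiable, the arc can be chosen with nonconstant delay.*

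*Proof.* The indistinguishable tuples are the zeros of the analytic function $\int_{\mathcal T}\|Y(t;\mathcal X)-Y(t;\mathcal X^\star)\|^2dt$. Removing $\mathcal X^\star$, or all tuples with its delay, leaves a semianalytic set with $\mathcal X^\star$ in its closure. By the curve selection lemma [13], an analytic arc starts at $\mathcal X^\star$ and otherwise lies in that set. ∎

## IV. Exponential Polynomials

Dot and cross products are extended bilinearly to $\mathbb C^3$. For a vector $x$, we write $x^2=x\cdot x$ and $x_\pm=x_1\pm ix_2$. A nonzero $x$ is *null* if $x^2=0$. Its real and imaginary parts are then orthogonal and of equal length, so the real vectors orthogonal to it form a line.

### A. Functions of Finite Rank

A function of $(t,\alpha)$ has *finite rank* if it is a finite sum $\sum a_j(t)b_j(\alpha)$ of products of analytic functions. If $F(t+\alpha)$ has finite rank, the derivatives of $F$ span a finite-dimensional space. Hence $F$ is an *exponential polynomial*, that is, a linear combination of monomials $t^je^{\lambda t}$. This is Levi-Civita's classical observation.

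We use the following standard facts.

- Distinct exponentials are linearly independent over the algebraic functions.
- An exponential polynomial that is $O(1+|t|^j)$ on $\mathbb R$ has imaginary exponents and degree at most $j$.
- A space of exponential polynomials closed under differentiation contains every monomial occurring in its elements.
- An exponential polynomial with finitely many complex zeros is a polynomial times one exponential.

**Lemma 2 (Separation of phases).** *Let $\chi(t,\alpha)$ be real and of finite rank. If $e^{i\chi}$ is a quotient of finite-rank functions, then $\chi_{t\alpha}=0$.*

*Proof.* After shrinking the domain, all functions $e^{i\chi(\cdot,\alpha)}$ lie in one finitely generated field over $\mathbb C$. Let $\mathcal V$ be the finite-dimensional real span of the functions $\chi_\alpha(\cdot,\alpha)$, and choose a basis $\chi_\alpha(\cdot,\alpha_j)$.

The elements $y\in\mathcal V$ for which $e^{iy}$ lies in the field form an additive group. This group contains all sums $\sum_j[\chi(\cdot,\alpha_j')-\chi(\cdot,\alpha_j)]$. These fill a neighbourhood of zero by the inverse function theorem, so the group is $\mathcal V$.

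If some $y\in\mathcal V$ were nonconstant, the functions $e^{ic_jy}$ would be algebraically independent for any rationally independent reals $c_j$. The field would then have infinite transcendence degree. ∎

### B. Places and Branches

A *place* of a field containing $\mathbb C$ means here a valuation ring containing $\mathbb C$ with residue field $\mathbb C$. Its elements are called *finite*. Every $\mathbb C$-algebra homomorphism from a subalgebra to $\mathbb C$ extends to a place [14, Ch. VII, §3].

Consequently, if $x$ is not integral over a finitely generated subalgebra $S$, some place is finite on $S$ but not on $x$. To see this, extend a homomorphism of $S[1/x]$ that kills the nonunit $1/x$. A vector that is not finite at a place has a nonzero *leading coefficient*: divide by a component of least valuation and take residues.

Any finite set of exponential polynomials lies in a ring
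$$\mathcal R=\mathbb C[t,e^{\pm\lambda_1t},\dots,e^{\pm\lambda_dt}]$$
with rationally independent $\lambda_j$. This is the coordinate ring of $\mathbb C\times(\mathbb C^*)^d$. Let $\mathcal F$ be its fraction field.

For a point $\xi=(t_0,z_1,\dots,z_d)$, put $\xi_\eta=(t_0+\eta,z_1e^{\lambda_1\eta},\dots,z_de^{\lambda_d\eta})$. Evaluation at $\xi_\eta$ embeds $\mathcal F$ in the algebraically closed field of convergent Puiseux series in $\eta$. A *branch* over $\xi$ is an extension of this embedding to a finite extension of $\mathcal F$. Branches commute with differentiation, because derivations extend uniquely to algebraic extensions.

**Lemma 3 (A regularity criterion).** *Let $x(t)$ be algebraic over $\mathcal F$. If $x$ is an ordinary power series on every branch, then it is an exponential polynomial.*

*Proof.* An element of $\mathcal F\setminus\mathcal R$ has a pole over any point where its reduced denominator vanishes and its numerator does not. Such points exist. Hence the coefficients of the minimal polynomial of $x$ lie in $\mathcal R$. So do the traces $\operatorname{Tr}(x^lx^{(j)})$ from $\mathcal F(x)$ to $\mathcal F$.

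Put $\|\xi\|=1+|t_0|+\sum(|z_j|+|z_j|^{-1})$. The roots of the minimal polynomial at $\xi$ are $O(\|\xi\|^\kappa)$ for some $\kappa$. Along $\eta\mapsto\xi_\eta$, all roots are locally holomorphic by hypothesis, and hence entire. By Cauchy's estimate, their $j$th derivatives at $\eta=0$ are also $O(\|\xi\|^\kappa)$, with a constant depending on $j$.

For $0\le l<[\mathcal F(x):\mathcal F]$, the traces therefore have degrees bounded independently of $j$. They determine $x^{(j)}$ linearly, since the trace form is nondegenerate. The derivatives of $x$ thus span a finite-dimensional complex space. ∎

**Lemma 4 (Null directions).** *Let $x(\cdot)$ be a real-analytic curve in $\mathbb R^3$, and let $x_0,W\in\mathbb C^3$ with $W\ne0$. If $(W\times(x-x_0))^2\equiv0$, the curve lies on a line. If $x_0=0$, that line passes through the origin.*

*Proof.* The quadratic form $(W\times y)^2$ factors as $(m\cdot y)(\tilde m\cdot y)$ with $m,\tilde m$ null. If $W$ is null, it equals $-(W\cdot y)^2$. Otherwise it is a multiple of $y_+y_-$ in a complex orthonormal basis adapted to $W$. By analyticity, one factor vanishes along the whole curve. This gives two independent real affine equations, which are homogeneous if $x_0=0$. ∎

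## V. Aided Navigation and Identifiability

### A. Navigation State and Delayed Measurements

Let $\omega=\omega_{\rm m}-b_\omega$ and $s=a_{\rm m}-b_{\rm a}$ be the bias-corrected angular velocity and specific force, assumed continuous. As in [1],
$$\dot C=C\omega^\wedge,\qquad \dot v=Cs+g,\qquad \dot r=v,\tag{1}$$
where $C\in\mathrm{SO}(3)$, $x^\wedge y=x\times y$, and $g$ is known and constant. We write $\vee$ for the inverse of $\wedge$.

The unknown tuple is $\mathcal X=(C_0,v_0,r_0,\tau,b_\omega,b_{\rm a})$, with $0<\tau<\tau_{\rm u}\le\min\mathcal T$. The position output is $r(t-\tau)$, so the observed part of the true trajectory corresponds to $I=\mathcal T-\tau$. We denote the true inertial-frame specific force by
$$f=Cs=\ddot r-g.$$
Except in Section VI-C, the inputs are analytic on an open interval containing $I$. Lemma 1 then applies.

### B. Delay Families

Suppose the delay is not locally identifiable. Parameterize the arc of Lemma 1 by the change $\alpha$ in the delay, on an open interval with endpoint $0$. Let $\beta(\alpha)$ and $\gamma(\alpha)$ be the changes in $b_{\rm a}$ and $b_\omega$. Both tend to zero with $\alpha$. Let $C(t,\alpha)$ be the corresponding orientation, and set
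$$u=t+\alpha,\qquad p=s(t)-\beta(\alpha),\qquad w=\omega(t)-\gamma(\alpha).$$
Differentiating the output twice gives
$$C_t=Cw^\wedge,\qquad Cp=f(u).\tag{2}$$
We call these data a *delay family*. All our conclusions about a family will be analytic identities, so we may derive them on any smaller rectangle.

Define
$$D=\partial_t+w\times,\qquad \delta=\partial_t-\partial_\alpha,\qquad \psi=(C^{\mathsf T}C_\alpha)^\vee,\qquad \theta=\psi-w.$$
Equality of mixed derivatives and $\delta(Cp)=0$ give
$$D\psi=-\gamma',\qquad \delta p=\theta\times p,\qquad \delta w=-D\theta.\tag{3}$$
For a change of frame $R(t,\alpha)\in\mathrm{SO}(3)$, hats denote the quantities formed from $\hat C=CR$ and $\hat p=R^{\mathsf T}p$. Then
$$\hat w=R^{\mathsf T}w+(R^{\mathsf T}R_t)^\vee,\qquad \theta=R\hat\theta+((\delta R)R^{\mathsf T})^\vee.\tag{4}$$
The last two identities of (3) hold in every frame.

### C. Invariants of the Specific Force

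Assume $f\not\equiv0$, and put $q=Dp=\dot s+w\times p$. Since $CD^jp=f^{(j)}(u)$, the quantities
$$N=p^2,\qquad M=q^2,\qquad K=(p\times q)\cdot Dq\tag{5}$$
depend only on $u$. They have finite rank, so they are exponential polynomials. Fix a ring $\mathcal R$ containing them.

There are $\kappa_j\in\mathcal F$ such that
$$Dq=\kappa_1(u)\,p+\kappa_2(u)\,q+\kappa_3(u)\,p\times q.\tag{6}$$
If $p\times q\not\equiv0$, solve for them using $p\cdot q=N'/2$, $p\cdot Dq=N''/2-M$, $q\cdot Dq=M'/2$ and (5). Otherwise, differentiate $q=(N'/2N)p$.

**Lemma 5 (Fractional exponents).** *Suppose that, on a branch in the variable $t$, all exponents of $p,w,q$ lie in $\{0,1,2,\dots\}\cup[\sigma,\infty)$, where $\sigma>-1$ is not an integer. Then the coefficient of $\eta^\sigma$ in $q$ vanishes for all $\alpha$ outside a discrete set. The same holds for the hatted quantities.*

*Proof.* Outside a discrete set of $\alpha$, the $\kappa_j(t+\alpha)$ are power series on the branch. Apart from $q_t$, every term of (6) then has noninteger exponents at least $\min(\sigma,2\sigma)>\sigma-1$. The coefficient of $\eta^{\sigma-1}$ in $q_t$ must therefore vanish. ∎

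### D. Roll About the Specific Force

Let $n=p/\sqrt N$, and choose a frame with $R\mathbf e_3=n$. Choose also a frame $E(u)$ with third column $f/\sqrt N$, such that $\Omega=(E^{\mathsf T}E')^\vee$ has $\Omega_3=0$. This can be arranged by rotating about the third column.

Then $\hat C=E(u)\exp(\chi\mathbf e_3^\wedge)$ for a real angle $\chi$. With $Z=\Omega_+$ and $\mu=-\delta\chi$,
$$\hat w_+=e^{-i\chi}Z(u),\qquad \hat w_3=\chi_t,\qquad \hat\theta=\mu\mathbf e_3.\tag{7}$$
Here $Z\equiv0$ exactly when $Dn\equiv0$, that is, when $f$ has a fixed direction.

## VI. Uninformative Trajectories

**Definition 2 (Five types of motion).** We distinguish the following conditions on $I$.

- **Type I.** $f(t)=\exp(t\Omega^\wedge)f_0$ for constant vectors $\Omega,f_0$. The orientation is arbitrary.
- **Type II.** $\ddot s=k\times\dot s$ and $\ddot\omega=k\times\dot\omega$ for one constant vector $k$, possibly zero.
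- **Type III.** For a constant unit vector $\mathbf e$ and an analytic function $\varphi$, with $R=\exp(\varphi(t)\mathbf e^\wedge)$, both $R^{\mathsf T}s$ and $R^{\mathsf T}\omega+\dot\varphi\,\mathbf e$ are affine in $t$, with slopes that are multiples of $\mathbf e$.
- **Type IV.** $f(t)$ stays on one line through the origin.
- **Type V.** $\dot s(t)$ and $\dot\omega(t)$ stay on one common line through the origin.

### A. Motions That Hide the Delay

**Theorem 1 (Classification for the delay).** *Consider (1) with delayed position measurements on $\mathcal T$, with the initial state and both constant biases unknown. Assume the inputs are analytic near $I$. The delay fails to be locally identifiable if and only if the trajectory is of type I, II or III.*

*Proof of sufficiency.* For each small $\alpha$, it suffices to solve (2) with data tending to the true data as $\alpha\to0$. We then take the candidate position to be $r(t+\alpha)$ and integrate (1) backwards to obtain the initial state.

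For type I, take $\beta=\gamma=0$ and $C(t,\alpha)=\exp(\alpha\Omega^\wedge)C(t)$.

For type II, put $Q=\exp(\alpha k^\wedge)$. The vectors $\beta=s(t)-Q^{\mathsf T}s(u)$ and $\gamma=\omega(t)-Q^{\mathsf T}\omega(u)$ do not depend on $t$. Take $C(t,\alpha)=C(u)Q$.

For type III, let the two slopes be $\lambda\mathbf e$ and $\kappa\mathbf e$. Take $\beta=-\lambda\alpha\mathbf e$, $\gamma=-\kappa\alpha\mathbf e$ and $C(t,\alpha)=C(u)R(u)R(t)^{\mathsf T}$.

Substitution verifies (2) in each case. ∎

*Proof of necessity.* Take a delay family. We may assume $f\not\equiv0$, since $f\equiv0$ is of type I. Let $B$ be the span of the values of $\beta$, which is also the span of the values of $\beta'$.

Steps 1 and 2 settle the case $B=0$. Steps 3 and 4 reduce the remaining cases to exponential-polynomial inputs, which Step 5 classifies.

**Step 1. The conclusion holds if $\theta$ depends on only one variable.**

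If $\theta=k(\alpha)$, then (3) reads $\dot s+\beta'=k\times p$ and $\dot\omega+\gamma'=k\times w$. Differentiating in $t$ gives type II.

Suppose $\theta=\theta(t)$ is nonconstant. If $\beta=\gamma=0$, then $D\psi=0$, so $\Omega=C\psi$ is independent of $t$. Thus $f'=\partial_\alpha(Cp)=\Omega\times f$, which is type I.

Otherwise, differentiate (3) in $\alpha$:
$$\beta''=\beta'\times\theta,\qquad \gamma''=\gamma'\times\theta.$$
Differentiating in $t$ shows that $\beta'$ and $\gamma'$ lie on one line $\mathbb R\mathbf e$. The left sides above are parallel to $\mathbf e$ and the right sides are perpendicular to it, so all vanish. Hence $\beta',\gamma'$ are constant and $\theta=\dot\varphi\,\mathbf e$ for some $\varphi$. In the frame $R=\exp(\varphi\mathbf e^\wedge)$, we have $\hat\theta=0$ and so $\delta\hat p=\delta\hat w=0$. This is type III.

**Step 2. If $n$ depends only on $t$, then either $Z\equiv0$ or Step 1 applies.**

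Suppose $Z\not\equiv0$, and use a frame $R=U(t)$ in (7). Then $\hat w$ has finite rank, and hence so does $\chi$. For small fixed $h$,
$$e^{i[\chi(t+h,\alpha)-\chi(t,\alpha+h)]}=\frac{\hat w_+(t,\alpha+h)}{\hat w_+(t+h,\alpha)}.$$
Apply Lemma 2, divide by $h$ and let $h\to0$. This gives $\mu_{t\alpha}=0$. By rotating $U$ about its third column through a function of $t$, we arrange that $\mu=\mu(\alpha)$. If $\mu$ is constant, (4) shows that $\theta$ depends only on $t$.

Suppose $\mu$ is nonconstant. Write $\chi=\chi_1(u)+\chi_2(\alpha)$ with $\chi_2'=\mu$, and put $F=e^{-i\chi_1}Z$. Since $\hat w_\alpha=-U^{\mathsf T}\gamma'$,
$$(\gamma')^2=|F'|^2+(\chi_1'')^2-2\mu\operatorname{Im}(\bar FF')+\mu^2|F|^2.$$
Differentiate in $u$ at fixed $\alpha$. Since $\mu$ takes infinitely many values, each coefficient of this quadratic in $\mu$ is constant. Therefore $F=F_0e^{i\kappa u}$ with $F_0\ne0$ and $\kappa$ real, and $\chi_1''$ is constant.

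Rotate $U$ by the further angle $\kappa t$. Now $\hat w_+=F_0e^{i(\kappa\alpha-\chi_2)}$ traces a circular arc, and $\hat w_\alpha$ is independent of $t$. The values of $\hat w_\alpha$ span at least a plane, so $U\hat w_\alpha=-\gamma'$ forces $U$ to be constant. Thus $\theta$ depends only on $\alpha$, which proves the claim.

If $B=0$, then $n$ depends only on $t$ and $N$ is constant. In this case $Z\equiv0$ makes $f$ constant, which is type I. This settles $B=0$.

**Step 3. If $\dim B\ge2$, the inputs are exponential polynomials.**

We have $s^2=N(t)$ and
$$N(t+\alpha)-N(t)=\beta^2-2s\cdot\beta.\tag{8}$$
So two orthogonal components of $s$, and the square of the third, lie in $\mathcal R$. Hence $s$ is integral over $\mathcal R$.

Consider a place that is finite on $\mathcal R[s,\dot s]$, and let $s_0$ be the residue of $s$. If $\omega$ were not finite, the identity $q^2=M$ would give
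$$(W\times(s_0-\beta(\alpha)))^2\equiv0\tag{9}$$
for its leading coefficient $W$. This contradicts Lemma 4. Thus $\omega$ is algebraic over $\mathcal F$.

On any branch, $s$ has no negative exponents, so the exponents of $\dot s$ exceed $-1$. Those of $\omega$ also exceed $-1$, since otherwise its leading coefficient would satisfy (9), with $s_0$ the constant term of $s$.

Suppose $(\dot s,\omega)$ has a least noninteger exponent $\sigma$, with coefficient $(V,W)\ne0$. Lemma 5 gives $V+W\times(s_0-\beta)\equiv0$. Then $W\times\beta'\equiv0$, so $W=0$ and $V=0$, a contradiction. Lemma 3 now applies.

**Step 4. The case $\dim B=1$.**

Take $B=\mathbb R\mathbf e_3$, and write $s_+=\rho e^{i\varphi}$ and $z=s_3-\beta_3$. Then $N=\rho^2+z^2$ and $N''(u)=-2\dot s_3\beta_3'$. There are two cases.

*Case A: $s_3$ is constant.* Then $N$ is affine, and
$$\rho^2=\lambda t+\text{const},\qquad z^2=\lambda\alpha+\text{const},\qquad\lambda\ne0.$$

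*Case B: $s_3$ is nonconstant.* From $\delta(\dot s_3\beta_3')=0$ we get $\beta_3''=\kappa\beta_3'$ for a constant $\kappa$. If $\kappa\ne0$, then $N''=\partial_\alpha^2(z^2)$ contains $e^{2\kappa\alpha}$, whereas $\dot s_3\beta_3'$ does not. Hence $\beta_3'$ is constant, and comparing the two expressions for $N''$ gives $\dot s_3=-\beta_3'$. After scaling the forces, shifting time and choosing the sign of $\mathbf e_3$, we have $z=u$, and $\rho$ is constant.

If $\rho=0$ in Case B, Step 2 applies. Its exceptional case $Z\equiv0$ gives $\omega\parallel\mathbf e_3$, which is type III with $\dot\varphi=-\omega_3$. We therefore assume $\rho>0$.

In both cases, use the frame $R=\exp(\varphi\mathbf e_3^\wedge)$, so that $\hat p=(\rho,0,z)$. Put
$$x=(\hat\omega,\cos\varphi,\sin\varphi),\qquad \hat\omega=R^{\mathsf T}\omega+\dot\varphi\,\mathbf e_3.$$
Then $\hat w=L_\alpha x-\gamma_3\mathbf e_3$, where for $X=(A,c,d)\in\mathbb C^3\times\mathbb C^2$,
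$$L_\alpha X=A-(c\gamma_1+d\gamma_2,\ c\gamma_2-d\gamma_1,\ 0).$$

If $\gamma_+\equiv0$, the hatted quantities themselves form a delay family with $\varphi=0$, and we work with that family. In Case B, Step 5 will show that it has $\hat\theta=0$. The original family then has $\theta=\dot\varphi\,\mathbf e_3$, and Step 1 applies.

We may thus assume that either $\varphi$ is constant, or both $\varphi$ and $\gamma_+$ are nonconstant. When $\varphi$ is constant, we treat its cosine and sine as known and consider only vectors $X$ with $c=d=0$.

*Claim.* Let $y=z(\alpha)$ in Case A, and let $y=t_0+\alpha$ with $t_0\in\mathbb C$ in Case B. If $W=L_\alpha X$ satisfies
$$W_2\equiv0,\qquad yW_1\equiv\rho_0W_3\tag{10}$$
for a constant $\rho_0\ne0$, then $X=0$.

To prove this, note that $W_3=A_3$ is constant. If $A_3=0$, then $W\equiv0$. So $(c\mp id)\gamma_\pm$ are constant, which gives $c=d=0$ and then $A=0$.

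If $A_3\ne0$, then $W_1=\rho_0A_3/y$ is nonconstant, so $\varphi$ is nonconstant. Regard $\mathcal R$ as a ring of functions of $\alpha$, and take a place that is finite on $\mathcal R[\beta]$ and sends $y$ to $0$. There $\gamma$ is not finite. By $q^2=M$, its leading coefficient $\Gamma$ satisfies $(\Gamma\times(s(t)-\beta_0))^2\equiv0$, where $\beta_0$ is the residue of $\beta$.

In Case A, Lemma 4 puts $s-\beta_0=(s_1,s_2,0)$ on a line through the origin. In Case B, it puts $s$ on a line contained in a circular cylinder. Either way $\varphi$ is constant, a contradiction. The claim follows.

*Case A is impossible.* The identity $\delta\hat p=(\hat\psi-\hat w)\times\hat p$ gives
$$\hat w_2=\hat\psi_2-\frac{\lambda}{2\rho z},\qquad z\hat w_1-\rho\hat w_3=z\hat\psi_1-\rho\hat\psi_3.\tag{11}$$
These are linear equations for $x$. With $\rho\hat\omega_3$ as an unknown in place of $\hat\omega_3$, their coefficient matrix is independent of $t$. By the claim, finitely many distinct values $\alpha_1,\alpha_2,\dots$ determine $x$ as an affine function of the vectors $\hat\psi(t,\alpha_j)$. The coefficients are analytic on the whole half-line where $\rho^2>0$.

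Substituting into $\hat\psi_t=-\hat w\times\hat\psi-R^{\mathsf T}\gamma'$ gives a closed analytic differential equation for these vectors. Along its maximal real solution, the identities (11) at the $\alpha_j$ persist by analyticity, as does $\cos^2\varphi+\sin^2\varphi=1$. Hence $\|\hat\psi(t,\alpha_j)\|$ is Lipschitz with constant $\|\gamma'(\alpha_j)\|$. The solution therefore exists on the whole half-line and stays bounded as $\rho\to0$.

Subtract the first equation of (11) at $\alpha_1$ and $\alpha_2$. The term $\hat\omega_2$ cancels, so
$$\frac{\lambda}{2\rho}\left(\frac1{z(\alpha_1)}-\frac1{z(\alpha_2)}\right)$$
stays bounded as $\rho\to0$. This is impossible, since $z$ is injective.

*In Case B, $x$ is integral over $\mathcal R$.* Here $N=u^2+\rho^2$ and
$$\hat q=(u\hat w_2,\ \rho\hat w_3-u\hat w_1,\ 1-\rho\hat w_2),\qquad \hat q^2=M(u).\tag{12}$$
Suppose a place is finite on $\mathcal R$, with $t\mapsto t_0$, but is not finite on $x$. Let $X=(A,c,d)$ be the leading coefficient, and put $W=L_\alpha X$ and $y=t_0+\alpha$. Then
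$$c^2+d^2=0,\qquad (y^2+\rho^2)W_2^2+(\rho W_3-yW_1)^2\equiv0.$$
If $c=d=0$, this polynomial identity forces $A=0$. So $\varphi$ and $\gamma_+$ are nonconstant. After scaling and possibly conjugating the equation, $(c,d)=(1,i)$.

Then $W_1=A_1-\gamma_+$ and $W_2=A_2+i\gamma_+$. For one choice of the root $S=\sqrt{y^2+\rho^2}$,
$$(S+y)\gamma_+=yA_1+iSA_2-\rho A_3.$$
Put $\zeta=S-y$. Since $\zeta(S+y)=\rho^2$, $2\zeta y=\rho^2-\zeta^2$ and $2\zeta S=\rho^2+\zeta^2$, the function $\gamma_+$ is a nonconstant polynomial in $\zeta$. We show that this contradicts (12).

First, $M$ is a polynomial. Fix $t$ and work over the algebraic functions of $\alpha$. By (12), $M$ is quadratic in $\gamma_3$ with leading coefficient $\rho^2$, while $M'=\partial_tM$ has degree at most one. So either $M'$ is algebraic, or $M$ is a polynomial of degree exactly two in $M'$. Suppose $M$ had a nonzero exponent $\lambda$, chosen of largest modulus. The first alternative would fail at once, and the second would leave an uncancelled term in $e^{2\lambda\alpha}$. Thus $M$ is a polynomial, and $\gamma_3$ is algebraic.

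Next we expand at $\alpha=\infty$, with coefficients depending on $t$. The function $\gamma_-$ is the conjugate polynomial in the algebraic function $\zeta^*$ that equals $\bar\zeta$ for real $\alpha$. If $t_0$ is real, $\zeta^*=\zeta$. Otherwise the two radicands are distinct monic squarefree quadratics, so the signs of their square roots can be changed independently. There is therefore one continuation with $\zeta,\zeta^*\to0$ and another with $\zeta,\zeta^*\sim-2\alpha$.

On the first continuation, $\hat w_1$, $\hat w_2$ and $\delta\hat w_2$ are $O(1)$. Since $\delta\hat p=0$, we have $\hat\theta=\ell\hat p$ for a scalar $\ell$, and (3) gives
$$\delta\hat w_2=-\ell\hat q_2,\qquad \dot{\hat\omega}_3+\gamma_3'=-u\ell_t-\ell\hat q_3.$$
If $\gamma_3$ had order $\alpha^\sigma$ with $\sigma>1$, so would $\hat q_2$. The first equation would give $\ell,\ell_t=O(\alpha^{-\sigma})$, and the second would give $\gamma_3'=O(1)$, a contradiction. Hence $\gamma_3=O(\alpha)$, and (12) yields $\deg M\le2$.

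On the second continuation, $\gamma_+\sim G\alpha^j$ and $\gamma_-\sim\bar G\alpha^j$, with $G\ne0$ and $j\ge1$. If $\gamma_3$ had order greater than $j+1$, it would dominate (12), contradicting $\deg M\le2$. So $\rho\gamma_3=b\alpha^{j+1}+o(\alpha^{j+1})$ for a constant $b$. The coefficient of $\alpha^{2j+2}$ in (12) must vanish:
$$|G|^2-2b\operatorname{Re}(Ge^{-i\varphi(t)})+b^2=0.$$
Since $\varphi$ is nonconstant, $b=0$ and then $G=0$. This contradiction proves integrality.

*In Case B, the inputs are exponential polynomials.* On any branch, $x$ has no negative exponents. If it had a least noninteger exponent, with coefficient $X$, Lemma 5 would give
$$L_\alpha X\times(\rho,0,t_0+\alpha)\equiv0.$$
This implies (10), so $X=0$. By Lemma 3, $x$ is an exponential polynomial. In particular, so are $e^{\pm i\varphi}$. They have no zeros, so $\varphi$ is affine, and $s,\omega$ are exponential polynomials.

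**Step 5. Exponential-polynomial inputs.**

We are now in the situation of Step 3, or of Case B with $\rho>0$. We first show that
$$s=o+ta+\operatorname{Re}(me^{i\nu t}),\qquad m^2=m\cdot a=0,\quad\nu>0,\tag{13}$$
where $o,a$ are real and $m$ may be zero. In Case B this is already known.

Let $\dim B\ge2$. The identity $N'(u)=-2p\cdot\beta'$ extends to all real $t$ and shows that $\|p\|$ is Lipschitz. Thus $s$ has imaginary exponents and degree at most one. If $s$ is a polynomial, (13) holds. Otherwise, let $\nu$ be its highest frequency, and let $mt^je^{i\nu t}/2$ be the leading term at that frequency. Since $N'$ has no frequency $2\nu$, the vector $m$ is null. In particular, it is not orthogonal to $B$.

Let $\mathcal V$ be spanned by $1$ and the components of $s$ along $B$. It is also spanned by $1$ and the translates of $N'$. Hence it is closed under differentiation and conjugation, and it contains $t^je^{\pm i\nu t}$. As $\dim\mathcal V\le1+\dim B\le4$, we have $j=0$. The only possible monomial of $\mathcal V$ besides $1$ and $e^{\pm i\nu t}$ is $t$.

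If $\dim B=3$, this gives (13), with $m\cdot a=0$ because $te^{i\nu t}\notin\mathcal V$.

If $\dim B=2$, the projection of $s$ on $B$ is $s_B=o+\operatorname{Re}(m_Be^{i\nu t})$. Since $N'\in\mathcal V$ and $N\ge0$, we have $N=N_0+\operatorname{Re}(N_1e^{i\nu t})$ with $N_1\ne0$. Comparing coefficients in (8) gives
$$(\beta-o)^2=o^2,\qquad 2m_B\cdot\beta=N_1(1-e^{i\nu\alpha}).$$
The real-linear map $y\mapsto2m_B\cdot y$ thus takes a circular arc to a circular arc. It is therefore a similarity taking centre to centre. Hence $m_B$ is null and $2m_B\cdot(\beta-o)=-N_1e^{i\nu\alpha}$. It follows that $(s-s_B)^2=N(u)-(s_B-\beta)^2$ is constant, which proves (13).

Next, we find $k(\alpha)$ with $\delta p=k\times p$. We use $p\cdot\delta p=0$ throughout.

- If $m=a=0$, take $k=p\times\delta p/N$.
- If $m=0$ and $a\ne0$, then $\delta p$ is independent of $t$ and orthogonal to $a$ and $p$. Also $a\times p\not\equiv0$, because $\dim B\ge2$ or $\rho>0$. Take the appropriate multiple of $a$.
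- If $m\ne0$, take the constant vector $k$ of length $\nu$ for which $\dot s-k\times s$ is constant. Then $\delta p-k\times p$ is independent of $t$ and orthogonal to $p$, so it is parallel to $k$. If it were not identically zero, then $k\cdot p\equiv0$. Its component $k\cdot\delta p$ would then vanish, a contradiction.

Solve $Q'=-k^\wedge Q$ in $\mathrm{SO}(3)$. Then $Q^{\mathsf T}p$ depends only on $u$, so (7) holds with a frame $R=Q(\alpha)U(u)$. Since $\omega(u-\alpha)$ has finite rank, so do $\hat w$ and $\chi$ in the variables $(u,\alpha)$.

If $Z\not\equiv0$, Lemma 2 gives $\chi=\chi_1(u)+\chi_2(\alpha)$. Consequently $\theta=k+\mu(\alpha)n$, and (3) becomes
$$\mu\,Dn=-(\dot\omega-k\times\omega)-(\gamma'+k\times\gamma).\tag{14}$$
If also $\mu\equiv0$, Step 1 applies.

In the remaining cases, either $Dn=0$ or (14) holds with $\mu\ne0$. Thus $Dn$ is entire in $t$. So is $n$, since it solves a linear differential equation with entire coefficients. From $p=(p\cdot n)n$ and $N=(p\cdot n)^2$, we conclude that *$p$ vanishes at every complex zero of $N$*.

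If $m=0$ and $a\ne0$, this is impossible: $N$ is quadratic, while $a\times p$ is nonzero and independent of $t$. Hence $\theta=k$ in that case. In particular, $\theta=0$ when $\delta p=0$, as promised in Step 4.

If $m=a=0$, then $n$ depends only on $\alpha$ and $N$ is constant. Either $f$ is constant, which is type I, or Step 1 applies.

Finally, let $m\ne0$ and choose axes with $k=\nu\mathbf e_3$. The function $N$ is real, nonconstant and of polynomial growth, so it vanishes at some complex $t=t_0$. The equations $p_+=p_-=0$ force $t_0$ to be real. Thus, for some $G\ne0$,
$$p_+=G(e^{i\nu t}-e^{i\nu t_0}),\qquad p_3=a_3(t-t_0).$$
Now $N$ has more than one exponent, and hence infinitely many zeros. So $a_3=0$. Together with $\delta n=k\times n$, this gives
$$n_3=0,\qquad n_+=\varepsilon e^{i\nu(t-\alpha)/2},\qquad Dn=(w+k/2)\times n,$$
where $\varepsilon$ is a constant of modulus one.

If $Dn=0$, then $\omega_3$ is constant and $w_+=n_+^2w_-$. Eliminating $\omega_-$ between two nearby values of $\alpha$ gives $\omega_+=c_0+c_1e^{i\nu t}$. This is type II.

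If (14) holds with $\mu\ne0$, put $y=\mu(w_3+\nu/2)$. The planar part of (14) gives $\partial_t\partial_\alpha(yn_+)=0$. Separating real and imaginary parts after division by $n_+$,
$$\delta y=0,\qquad y_{t\alpha}+\nu^2y/4=0.$$
So $y$ is a real sinusoid in $u$. But $y_t=\mu(\alpha)\dot\omega_3(t)$ is a single product, which forces $y=0$. Then $\omega_3$ is constant, and (14) shows that $\dot\omega-k\times\omega$ is constant. This is again type II. ∎

If both biases are known, the argument for $\beta=\gamma=0$ in Step 1 applies directly. In that case type I is the complete list.

### B. The Initial State and the Biases

We now characterize local identifiability of the whole tuple, which is the notion used in [1].

**Theorem 2 (Classification for all sixteen parameters).** *Under the assumptions of Theorem 1, the tuple $\mathcal X$ is locally identifiable if and only if the trajectory is of none of the types I–V.*

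*Proof.* For type IV, left multiplication of $C$ by a rotation about the line preserves $f$. For type V, let $Q$ be a rotation about the common line. Then $Q^{\mathsf T}s-s$ and $Q^{\mathsf T}\omega-\omega$ are constant, so $CQ$ is a candidate orientation with shifted biases and the same $f$. With Theorem 1, all five types are unidentifiable.

Conversely, suppose the delay is locally identifiable but the tuple is not. Lemma 1 gives a nonconstant arc, with parameter $\epsilon$, on which $Cp=f(t)$. With $\psi=(C^{\mathsf T}C_\epsilon)^\vee$,
$$\psi\times p=\beta',\qquad D\psi=-\gamma'.$$
Here $\psi\not\equiv0$, since otherwise the arc would be constant. If $\psi$ is independent of $t$, differentiating in $t$ gives $\psi\times\dot s=\psi\times\dot\omega=0$, which is type V.

The identity $(s-\beta)^2=s^2$ puts $\beta$ on a sphere and gives $\dot s\cdot\beta=0$. There are therefore three possibilities: $\beta\equiv0$; or $s$ is constant; or $s$ moves on a line and $\beta$ on a circle about that line. In each case, $p=Q(\epsilon)s(t)$ for an analytic rotation $Q$.

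Assume the motion is not of type IV. Apply (7) with $u=t$ and $R=Q(\epsilon)U(t)$. Both $\hat w$ and $\chi$ have finite rank, so Lemma 2 gives $\chi_{t\epsilon}=0$. Moreover,
$$\psi=\chi_\epsilon n-(Q'Q^{\mathsf T})^\vee.$$
If $s$ is constant, $\psi$ is independent of $t$.

If $\beta\equiv0$, take $Q$ to be the identity, so that $\chi_\epsilon\not\equiv0$. For fixed $t$, the vector $\hat w$ traces a horizontal circular arc. The vectors $\gamma'=-U\hat w_\epsilon$ then span the plane orthogonal to $n(t)$. Hence $n$ is constant, and $\psi$ is again independent of $t$.

In the last case, write $s=(\rho,0,y(t))$ with $\rho>0$ and $y$ nonconstant. Reparameterize so that $Q=\exp(\epsilon\mathbf e_3^\wedge)$, and put
$$x=\partial_\epsilon(Q^{\mathsf T}w)=-\mathbf e_3\times Q^{\mathsf T}\omega-(Q^{\mathsf T}\gamma)'.$$
Since $\partial_\epsilon\hat w_3=0$, we have $x\cdot s=0$. Two values of $\epsilon$ show that $\omega_+=c_0+c_1y$. Write $d_1+id_2=e^{-i\epsilon}c_1$. Using $x\cdot s=0$ again gives
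$$x=(yd_2,\ b-yd_1,\ -\rho d_2)$$
for some function $b(\epsilon)$.

Choose $U$ with second column $\mathbf e_2$. Then
$$\partial_\epsilon\hat w_+=d_2\sqrt{y^2+\rho^2}+i(b-yd_1).$$
By (7) and $\chi_{t\epsilon}=0$, this is a function of $t$ times a function of $\epsilon$. The functions $1$, $y$ and $\sqrt{y^2+\rho^2}$ are linearly independent, so $d_1$ and $d_2$ are linearly dependent. This forces $c_1=0$, and the motion is of type V. ∎

### C. Pose and Full-State Measurements

When orientation is also measured, analyticity is unnecessary.

**Theorem 3 (Affine inputs).** *Suppose the inputs in (1) are continuous and the delayed pose, or full state, is measured on $\mathcal T$. With both constant biases unknown, $\mathcal X$ fails to be locally identifiable if and only if $(\omega,s)$ is affine in time on an interval strictly containing $I$.*

*Proof.* Put $x=(\omega,s)$. By differentiating the outputs, we find that an indistinguishable tuple satisfies
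$$x(t-\alpha)-x(t)=(\gamma,\beta),\qquad t\in I.\tag{15}$$
If $\alpha=0$, the tuples coincide. Unidentifiability therefore gives (15) along a sequence of nonzero $\alpha_j\to0$.

The difference quotients are constant and converge to $\dot x$ as distributions on the interior of $I$. So $x$ is affine on $I$. For large $j$, (15) extends the same affine formula to $I\cup(I-\alpha_j)$.

Conversely, affine inputs on a larger interval satisfy (15) for all small $\alpha$ of one sign, with $(\gamma,\beta)=-\alpha\dot x$. The time-shifted trajectory then supplies an indistinguishable tuple, which tends to $\mathcal X$ as $\alpha\to0$. ∎

Thus the biases can take part in a delay symmetry even with full-state measurements. The fixed-bias assumption in the converse of [1] cannot be dropped without enlarging the family.

### D. Discrete Measurements and the Jacobian

Fix the analytic inputs and the true tuple. Theorems 1 and 2 then remain true if position is measured at only 17 times, for almost every choice of those times in $\mathcal T$.

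This follows from a dimension count of the kind used by Sontag [15]. Consider all $(\mathcal X,t_1,\dots,t_{17})$ such that the nearby tuple $\mathcal X$ is distinguishable from the true one on $\mathcal T$ but matches it at each $t_j$. This set is semianalytic and has finite fibres over the 16-dimensional parameter space. Its dimension is at most 16, so its projection to $\mathcal T^{17}$ has measure zero.

A rank test does not give the same classification. Let $C$ be the identity, let $\omega=0$ and $s_3=0$, and put
$$s_+(t)=-e^{-it^2/2}\int_0^te^{iy^2/2}\,dy.$$
Then $\dot s=-t\mathbf e_3\times s-\mathbf e_1$. Perturb $(\tau,b_\omega,b_{\rm a})$ in the direction $(1,\mathbf e_3,\mathbf e_1)$. The first variation of the output acceleration is
$$-t\mathbf e_3\times s-\mathbf e_1-\dot s=0.$$
The remaining affine variation of position is cancelled by perturbing $r_0$ and $v_0$. The stacked Jacobian is therefore rank deficient for every choice of measurement times.

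Nevertheless, the tuple is locally identifiable. The function $s^2$ is nonconstant and has finite limits at $\pm\infty$, so it is not an exponential polynomial. By (5), this excludes types I–III. The expansion $s_+=-t+it^3/3+\cdots$ shows that $s$ does not lie on a line, which excludes types IV and V.

### E. Practical Examples

The three families of Theorem 1 include the following motions, whose inputs are in general not constant.

- **Type I.** A vehicle follows a level circle or a vertical helix at constant speed. However vigorously the IMU rotates along the way, position measurements cannot reveal the delay.
- **Type II.** All six IMU channels ramp linearly, with arbitrary slopes. More generally, the two input vectors move uniformly on helices with parallel axes and a common angular rate.
- **Type III.** A level vehicle has horizontal acceleration of constant magnitude, whose direction turns at a rate affine in time. Its heading may be any analytic function of time.

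## VII. Conclusion

For the noise-free navigation model of [1] with analytic inputs, we determined exactly when delayed position measurements locally identify the delay, and when they locally identify all sixteen parameters. The first property fails on three families of motion and the second on five. With pose or full-state measurements and continuous inputs, failure occurs exactly when the inputs are affine on an interval extending the observed one.

For piecewise-analytic inputs, the necessary conditions of Theorems 1 and 2 hold on each piece. We have not classified general smooth inputs under position-only aiding. Unknown lever arms and ambiguities between distant parameter values are also outside the scope of these results.
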